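# A SHORT PROOF OF THE COMPLEXITY OF THE FEASIBLE LEVEL-SET METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Nadarajah, and Soheili introduced a level-set method that starts at a strictly feasible point of a convex program and reaches an $\epsilon$-relative optimal solution through feasible points. Assuming bounded sub-gradients and either strong convexity or a bounded domain, they bounded its total number of gradient iterations for smooth and non-smooth problems. We give a short proof of this theorem. Each oracle call is charged to the interval of levels that it removes. These intervals do not overlap, so one elementary integral bounds both the number of calls and their total cost. The proof needs no additional assumption. It also replaces the factors $\beta^{-3/2}$, $\beta^{-2}$, and $\beta^{-3}$ in the original bounds by $\beta^{-1}$, where $\beta\in(0,1]$ is the condition measure of the problem.

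**Key words.** constrained convex optimization, level-set technique, first-order methods, amortized analysis

**AMS subject classifications.** 90C25, 90C30, 90C60

## 1. Introduction

Many large optimization models have constraints that must hold before a solution can be used, but onto which it is expensive to project. We study such models in the form

$$f^*:=\min_{x\in\mathcal X} f(x)\tag{1}$$

$$\text{s.t. } g_j(x)\le 0,\quad j=1,\dots,m,\tag{2}$$

with $\mathcal X\subseteq\mathbb R^n$ closed and convex, $m\ge1$, and $f,g_1,\dots,g_m$ convex on $\mathcal X$. Fix a feasible point $e$ with $f(e)>f^*$. We call $x$ *$\epsilon$-relative optimal* if $f(x)-f^*\le\epsilon\,(f(e)-f^*)$.

Level-set methods [8, 13, 2] locate $f^*$ by finding the root of a value function such as

$$L^*(t):=\min_{x\in\mathcal X}L(t,x),\qquad L(t,x):=\max\{f(x)-t,\ g_1(x),\dots,g_m(x)\}.\tag{3}$$

Lin, Nadarajah, and Soheili [10] approach the root from above, which keeps their outer iterates feasible. Multiplying the number of levels by the cost of the hardest subproblem would lose a factor $\log(1/\epsilon)$. Their main result [10, Theorem 4] shows that this loss does not occur. All numbering and comparisons below refer to the manuscript version of [10].

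Later work treats finite sums [9], expectation constraints [11], and error bound conditions [12]. Deng, Lan, and Lin [6] analyze a related iteration that approaches the root from below and does not maintain feasibility. Their total complexity has a factor of order $\kappa\log\kappa$, where $\kappa$ is one plus the $\ell_1$-norm of a Lagrange multiplier. These papers concern other algorithms, and we know of no second proof of the theorem in [10].

The proof in [10] accounts for the outer iterations by three separate arguments. Termination comes from a linear rate for $t_k-f^*$. The sums of inverse powers of $|L^*(t_k)|$ are bounded by passing to $t_k-f^*$, applying the linear rate backwards from the last iteration, and passing back to $|L^*|$. The logarithmic terms are collected in a telescoping product.

We replace all three by one observation. Iteration $k$ lowers the level by an amount comparable to $|L^*(t_k)|$, and the bound on its cost decreases with $|L^*(t_k)|$. The total cost is therefore dominated by a lower Riemann sum, which is inequality (8) below. This needs no linear rate and no upper estimate of $|L^*(t)|$ in terms of $t-f^*$. The passage between these two quantities and back is where [10] loses powers of $\beta$. Omitting it gives linear dependence on $1/\beta$ under the same hypotheses: a strictly feasible starting point, bounded sub-gradients, and either strong convexity or a bounded domain.

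Bounding a number of steps by an integral is a familiar device, used for subdivision algorithms [5] and homotopy methods [15]. The chord inequality (4) and the lower bound $h_k\ge\delta$ below both appear in [10], and we reprove them. Our contribution is to combine them in one integral. The oracle estimates follow standard arguments, which we include, correcting two constants along the way (Remark 2). The only convergence result we quote is the usual rate of the accelerated gradient method, which [10] also quotes.

Section 2 presents the method and the integral bound. Section 3 bounds the cost of one oracle call. Section 4 states and proves the main theorem.

## 2. Feasible Level-set Method

As in [10], the minima in (1) and (3) are taken to be attained, and the following holds throughout.

**Assumption 1.** We are given $e\in\mathcal X$ with $f(e)>f^*$ and $g_j(e)<0$ for all $j$.

It is convenient to work with the negative of $L^*$. Put

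$$h(t):=-L^*(t),\qquad t_0:=f(e),\qquad \beta:=\frac{h(t_0)}{t_0-f^*}.$$

The function $h$ is non-decreasing by (3), and $\beta$ is the condition measure of [10].

**Lemma 1.** *We have $\beta>0$ and*

$$h(t)\ge\beta\,(t-f^*)\qquad\text{for } t\in[f^*,t_0].\tag{4}$$

*Proof.* Let $x^*$ solve (1)-(2). At the midpoint of $x^*$ and $e$, the functions $f-t_0,g_1,\dots,g_m$ are all negative, so $h(t_0)>0$. Since $L$ is jointly convex, $h$ is concave. Also $h(f^*)\ge-L(f^*,x^*)=0$. Thus (4) holds at both endpoints, and hence between them. ∎

**Definition 1.** An *oracle* $\mathcal A$ receives $t\in(f^*,t_0]$, $x\in\mathcal X$, $\alpha>1$, and a positive number $\bar\gamma\ge L(t,x)-L^*(t)$. It returns $x_+\in\mathcal X$ with $L^*(t)\ge\alpha L(t,x_+)$.

> **Algorithm 1** (Feasible level-set method [10]). Given $\alpha>1$ and $0<\epsilon\le1$, set $x_0=e$. For $k=0,1,2,\dots$:
>
> 1. Choose a positive $\bar\gamma_k\ge L(t_k,x_k)-L^*(t_k)$ and compute $x_{k+1}=\mathcal A(t_k,x_k,\alpha,\bar\gamma_k)$.
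> 2. Set $u_k=-L(t_k,x_{k+1})$ and $t_{k+1}=t_k-u_k/2$.
> 3. If $\alpha u_k\le\epsilon u_0$, stop and return $x_{k+1}$.

Write $h_k:=h(t_k)$. The definitions of $h$ and of an oracle give

$$u_k\le h_k\le\alpha u_k.\tag{5}$$

**Lemma 2.** *Suppose $t_k\in(f^*,t_0]$ and (5) holds. Then $x_{k+1}$ is feasible, $f^*\le f(x_{k+1})<t_{k+1}<t_k$, and*

$$L(t_{k+1},x_{k+1})-L^*(t_{k+1})\ \le\ \alpha u_k\ \le\ 2\alpha h_{k+1}.\tag{6}$$

*Proof.* By (4) and (5), $u_k>0$. Lowering the level by $u_k/2$ raises $L$ by at most that amount, so

$$L(t_{k+1},x_{k+1})\le-u_k/2<0.$$

Hence $x_{k+1}$ is feasible, $f^*\le f(x_{k+1})<t_{k+1}$, and $h_{k+1}\ge u_k/2$. The left side of (6) is at most $h_{k+1}\le h_k\le\alpha u_k$. ∎

**Theorem 1.** *Suppose Assumption 1 holds, and let $\delta:=\epsilon h_0/(2\alpha^2)$. With any oracle, Algorithm 1 keeps every $x_k$ feasible and stops at some iteration $K$ with an $\epsilon$-relative optimal solution. Moreover, for every $p>0$,*

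$$K+1\le\frac{2\alpha}{\beta}\Big(1+\log\frac{2\alpha^2}{\epsilon}\Big),\qquad \sum_{k=0}^K\frac1{h_k^{\,p}}\le\frac{2\alpha}{\beta}\cdot\frac{1+1/p}{\delta^p}.\tag{7}$$

*Proof.* By induction, Lemma 2 applies at every executed iteration. So the iterates are feasible, and the numbers $s_k:=\beta(t_k-f^*)$ are positive and decrease from $s_0=h_0$.

If iteration $k+1$ is executed, then the stopping test failed at iteration $k$. By (5) and (6),

$$h_{k+1}\ge u_k/2>\epsilon u_0/(2\alpha)\ge\delta.$$

Also $h_0\ge\delta$. Together with (4) and (5), this shows that every executed iteration satisfies

$$h_k\ge\max\{s_k,\delta\},\qquad s_k-s_{k+1}=\frac{\beta u_k}{2}\ge\frac{\beta h_k}{2\alpha}.$$

Therefore, for any $p\ge0$, summing over the executed iterations gives

$$\sum_k\frac1{h_k^{\,p}}\ \le\ \frac{2\alpha}{\beta}\sum_k\frac{s_k-s_{k+1}}{\max\{s_k,\delta\}^{p+1}}\ \le\ \frac{2\alpha}{\beta}\int_0^{h_0}\frac{ds}{\max\{s,\delta\}^{p+1}}.\tag{8}$$

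The last step holds because the integrand is non-increasing and the intervals $(s_{k+1},s_k]$ are disjoint. For $p=0$, the left side counts the iterations and the integral equals $1+\log(h_0/\delta)$. For $p>0$, the integral is at most $(1+1/p)\delta^{-p}$. This proves termination and (7).

At termination, $h_K\le\alpha u_K\le\epsilon u_0\le\epsilon h_0$. Hence

$$f(x_{K+1})-f^*\le t_K-f^*\le h_K/\beta\le\epsilon h_0/\beta=\epsilon\,(f(e)-f^*).\qquad∎$$

**Remark 1.** The linear rate and iteration count of [10, Theorem 2] are not needed here, but they follow at once. With $q:=1-\beta/(2\alpha)$, the inequalities preceding (8) give $s_{k+1}\le qs_k$. A minimizer of $L(t_k,\cdot)$ is feasible, so $h_k\le t_k-f^*$, and in particular $\beta\le1$. Thus $\alpha u_k\le\alpha q^kh_0/\beta$, and the stopping test holds once $q^k\le\beta\epsilon/\alpha^2$.

## 3. First-order oracles

Let $\|\cdot\|$ be the Euclidean norm, $D:=\sup_{x\in\mathcal X}\|x\|$, $\ell:=\log(m+1)$, and $\rho:=1-1/\alpha$. A function $\phi$ is *$\mu$-convex* if $\phi-\frac\mu2\|\cdot\|^2$ is convex. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

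**Assumption 2.** The functions $f,g_1,\dots,g_m$ are $\mu$-convex, and at each point of $\mathcal X$ we can compute their sub-gradients, of norm at most $M<\infty$. Either $\mu>0$, or $\mu=0$ and $D<\infty$.

These functions and $L(t,\cdot)$ are then $M$-Lipschitz and $\mu$-convex. A sub-gradient of a function attaining the maximum in (3) is a sub-gradient of $L(t,\cdot)$.

Both oracles generate points $y_0,y_1,\ldots\in\mathcal X$ and explicit numbers $\gamma_i\to0$, for which we will prove

$$L(t,y_i)-L^*(t)\le\gamma_i.\tag{9}$$

Both return the first $y_i$ that passes the test

$$\gamma_i\le(1-\alpha)L(t,y_i).\tag{10}$$

**Lemma 3.** *Let $t\in(f^*,t_0]$ and $\eta:=\rho h(t)$, and suppose (9) holds. If $y_i$ passes (10), then $L^*(t)\ge\alpha L(t,y_i)$. If $\gamma_i\le\eta$, then $y_i$ passes (10).*

*Proof.* Combining (9) and (10) gives the first claim. If $\gamma_i\le\eta$, then (9) gives $L(t,y_i)\le-h(t)/\alpha$, so $(1-\alpha)L(t,y_i)\ge\eta\ge\gamma_i$. ∎

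For each oracle, it remains to check (9) and to count the iterations performed while $\gamma_i>\eta$.

### 3.1. Smooth convex functions

A differentiable function $\phi$ is *$S$-smooth* if $\phi(x)\le\phi(y)+\langle\nabla\phi(y),x-y\rangle+\frac S2\|x-y\|^2$ for all $x,y\in\mathcal X$.

**Assumption 3.** Each of $f,g_1,\dots,g_m$ is $S$-smooth.

We use the standard rate of the accelerated gradient method ([16, Algorithm 1]; see also [3]). Let $F$ be convex and $\Lambda$-smooth on $\mathcal X$, with minimizer $z$. Then $N\ge1$ iterations started at $y\in\mathcal X$ produce $y_+\in\mathcal X$ with

$$F(y_+)-F(z)\le\frac{2\Lambda\|y-z\|^2}{(N+1)^2}.\tag{11}$$

The first oracle combines exponential smoothing [14, 4] with the restarts of Allen-Zhu and Hazan [1]. The halving argument in its analysis is theirs, as adapted in [10].

> **Oracle 1** (Restarted smoothing). Set $y_0=x$ and $\gamma_i=2^{-i}\bar\gamma$. For $i=0,1,\dots$, return $y_i$ if (10) holds. Otherwise set
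> $$(\sigma,\lambda)=\begin{cases}(4\ell/\gamma_i,\ 0)&\text{if }\mu>0,\\ (8\ell/\gamma_i,\ \gamma_i/(4D^2))&\text{if }\mu=0,\end{cases}\qquad N_i=\left\lceil\sqrt{\frac{40\max\{S,\sigma M^2\}}{\mu+\lambda}}\ \right\rceil.$$
> Obtain $y_{i+1}$ from $y_i$ by $N_i$ accelerated gradient iterations over $\mathcal X$ on
> $$F(y):=\frac1\sigma\log\Big(\exp(\sigma(f(y)-t))+\sum_{j=1}^m\exp(\sigma g_j(y))\Big)+\frac\lambda2\|y\|^2.$$

**Proposition 1.** *Suppose Assumptions 1–3 hold and the input is as in Definition 1, with $\bar\gamma\le2MD$ if $\mu=0$. Then Oracle 1 returns a point as required there. With $\eta=\rho h(t)$, its number $W$ of gradient iterations satisfies*

$$W\lesssim\begin{cases}\sqrt{S/\mu}\,\log(2+\bar\gamma/\eta)+M\sqrt{\ell/(\mu\eta)}&\text{if }\mu>0,\\[2pt] D\sqrt{S/\eta}+MD\sqrt\ell/\eta&\text{if }\mu=0.\end{cases}$$

*Proof.* Write $F=\psi\circ\phi+\frac\lambda2\|\cdot\|^2$, where $\phi=(f-t,g_1,\dots,g_m)$ and $\psi(v)=\sigma^{-1}\log\sum_{j=0}^m\exp(\sigma v_j)$. Since $0\le\psi(v)-\max_jv_j\le\ell/\sigma$, the choice of $(\sigma,\lambda)$ gives

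$$0\le F-L(t,\cdot)\le\gamma_i/4\quad\text{on }\mathcal X.\tag{12}$$

The function $\psi$ is convex and non-decreasing, and $\psi(v+c\mathbf 1)=\psi(v)+c$. Hence $F$ is $(\mu+\lambda)$-convex. The gradient of $\psi$ is a probability vector, and $w^\top\nabla^2\psi\,w\le\sigma\|w\|_\infty^2$. So with $\pi=\nabla\psi(\phi(y))$,

$$\psi(\phi(y'))\le\psi(\phi(y))+\sum_j\pi_j\big(\phi_j(y')-\phi_j(y)\big)+\frac{\sigma M^2}2\|y'-y\|^2.$$

By Assumption 3, $F$ is therefore $\Lambda$-smooth with $\Lambda=S+\sigma M^2+\lambda$.

Next, $20\Lambda/(\mu+\lambda)\le(N_i+1)^2$. For $\mu>0$ this is immediate from the choice of $N_i$. For $\mu=0$ the left side is at most $N_i^2+20$, and $N_i\ge MD\sqrt{1280\,\ell}/\gamma_i\ge10$. Strong convexity gives $\|y-z\|^2\le2(F(y)-F(z))/(\mu+\lambda)$ for the minimizer $z$ of $F$. By (11), the $N_i$ iterations thus divide the optimality gap of $F$ by at least five.

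Inequality (9) holds for $i=0$ by the choice of $\bar\gamma$. If it holds for $i$, then by (12) the gap of $F$ is at most $5\gamma_i/4$ at $y_i$, and so at most $\gamma_i/4$ at $y_{i+1}$. Applying (12) again gives (9) for $i+1$.

Finally, $N_i\lesssim\sqrt{S/\mu}+M\sqrt{\ell/(\mu\gamma_i)}$ if $\mu>0$, and $N_i\lesssim D\sqrt{S/\gamma_i}+MD\sqrt\ell/\gamma_i$ if $\mu=0$. The rounding is absorbed because $S\ge\mu$ in the first case and $\gamma_i\le2MD$ in the second. By Lemma 3, only stages with $\gamma_i>\eta$ are run. There are $\lesssim\log(2+\bar\gamma/\eta)$ such stages, and over them $\sum_i\gamma_i^{-p}\le\eta^{-p}/(1-2^{-p})$ for $p\in\{1/2,1\}$. ∎

### 3.2. Non-smooth functions

Here Assumption 3 is dropped. The error bounds are the usual ones for averaged sub-gradient descent; see [7] for $\mu>0$ and [17] for $\mu=0$.

> **Oracle 2** (Sub-gradient descent). Set $z_0=x$ and
> $$(\tau_i,\ w_i,\ \gamma_i)=\begin{cases}\Big(\dfrac{2}{\mu(i+2)},\ i+1,\ \dfrac{2M^2}{\mu(i+2)}\Big)&\text{if }\mu>0,\\[10pt] \Big(\dfrac{\sqrt2\,D}{M\sqrt{i+1}},\ 1,\ \dfrac{2\sqrt2\,MD}{\sqrt{i+1}}\Big)&\text{if }\mu=0.\end{cases}$$
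> For $i=0,1,\dots$, let $y_i$ be the average of $z_0,\dots,z_i$ with weights $w_0,\dots,w_i$, and return it if (10) holds. Otherwise take a sub-gradient $\zeta_i$ of $L(t,\cdot)$ at $z_i$ with $\|\zeta_i\|\le M$, and let $z_{i+1}$ be the projection of $z_i-\tau_i\zeta_i$ onto $\mathcal X$.

**Proposition 2.** *Under Assumptions 1 and 2, Oracle 2 satisfies Definition 1 without using $\bar\gamma$. With $\eta=\rho h(t)$, it takes at most $2M^2/(\mu\eta)$ steps if $\mu>0$, and at most $8M^2D^2/\eta^2$ steps if $\mu=0$.*

*Proof.* Let $r_j$ be the distance from $z_j$ to a fixed minimizer of $L(t,\cdot)$. Non-expansiveness of the projection and $\mu$-convexity give

$$L(t,z_j)-L^*(t)\le\frac{r_j^2-r_{j+1}^2}{2\tau_j}-\frac\mu2r_j^2+\frac{\tau_jM^2}2.$$

If $\mu>0$, then $w_j$ times the right side is at most

$$\tfrac\mu4\big[j(j+1)r_j^2-(j+1)(j+2)r_{j+1}^2\big]+M^2/\mu,$$

and these terms sum over $j\le i$ to at most $(i+1)M^2/\mu$. If $\mu=0$, then $r_j\le2D$ and $\tau_j$ decreases, so the right sides sum to at most

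$$\frac{2D^2}{\tau_i}+\frac{M^2}2\sum_{j\le i}\tau_j\le2\sqrt2\,MD\sqrt{i+1}.$$

In either case, dividing by $\sum_{j\le i}w_j$ and using convexity gives (9). By Lemma 3, step $i$ is taken only if $\gamma_i>\eta$, which gives the stated counts. ∎

**Remark 2.** These are the oracles of [10], with two constants corrected. First, the smoothness constant of $F$ includes the term $\lambda$, which [10, Lemma 2] omits; the numbers $N_i$ are unchanged. Second, for $\mu>0$ the bound $\gamma_i$ in Oracle 2 carries the factor 2 that appears in [7] but is dropped in [10]. For Oracle 2, test (10) is the one analyzed in the proof of [10, Proposition 1]. We apply it before the sub-gradient step, which skips one unused step per call.

## 4. Overall iteration complexity

Table 1 lists the choices made in [10].

**Table 1.** Oracle and initial precision in Algorithm 1.

| Case | Assumptions | Oracle | $\bar\gamma_k$ |
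|---|---|---|---|
| (a) Smooth, $\mu>0$ | 1, 2, 3 | 1 | any $\bar\gamma_0\ge h_0$; $\ \alpha u_{k-1}$ for $k\ge1$ |
| (b) Smooth, $\mu=0$ | 1, 2, 3 | 1 | $2MD$ |
| (c) Non-smooth, $\mu>0$ | 1, 2 | 2 | not used |
| (d) Non-smooth, $\mu=0$ | 1, 2 | 2 | not used |

**Theorem 2.** *Let $\alpha>1$, $0<\epsilon\le1$, and $h_0=-L^*(t_0)$. Under the assumptions and choices of Table 1, Algorithm 1 keeps every $x_k$ feasible and returns an $\epsilon$-relative optimal solution of (1)-(2). Its total number $T$ of gradient iterations satisfies*

$$T=\begin{cases}\mathcal O\Big(\dfrac1{\beta\sqrt{h_0\epsilon}}+\dfrac1\beta\log\dfrac2\epsilon+\log\dfrac{\bar\gamma_0}{h_0}\Big)&\text{in case (a)},\\[10pt] \mathcal O\Big(\dfrac1{\beta h_0\epsilon}\Big)&\text{in cases (b) and (c)},\\[10pt] \mathcal O\Big(\dfrac1{\beta h_0^2\epsilon^2}\Big)&\text{in case (d)}.\end{cases}$$

*The implied constants depend only on $\alpha,M,D,S,\mu,m$, as displayed in the proof.*

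*Proof.* We first check that the $\bar\gamma_k$ are valid inputs. In case (b) this holds because $L(t,\cdot)$ is $M$-Lipschitz and $\mathcal X$ has diameter at most $2D$. In case (a) it holds for $k=0$ because $L(t_0,e)=0$. If the input to call $k$ is valid, then Proposition 1 gives (5), and Lemma 2 shows that the input to call $k+1$ is valid. Thus Theorem 1 applies in all four cases, and only $T$ remains to be bounded.

Put $\eta_k:=\rho h_k$ and $\eta_*:=\rho\delta=(\alpha-1)\epsilon h_0/(2\alpha^3)$. By (7),

$$\sum_{k=0}^K\eta_k^{-p}\le\frac{6\alpha}{\beta}\,\eta_*^{-p}\qquad\text{for }p\ge\tfrac12.$$

In case (a), inequality (6) also gives $\bar\gamma_k/\eta_k\le2\alpha/\rho$ for $k\ge1$. Summing the bounds of Propositions 1 and 2 over $k$ therefore yields

$$\begin{aligned}
\text{(a)}\quad T&\lesssim\frac{\alpha}{\beta}\,M\sqrt{\frac{\ell}{\mu\eta_*}}+\sqrt{\frac S\mu}\left[K\log\Big(2+\frac{2\alpha}\rho\Big)+\log\Big(2+\frac{\bar\gamma_0}{\rho h_0}\Big)\right],\\
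\text{(b)}\quad T&\lesssim\frac\alpha\beta\left(D\sqrt{\frac S{\eta_*}}+\frac{MD\sqrt\ell}{\eta_*}\right),\\
\text{(c)}\quad T&\lesssim\frac\alpha\beta\cdot\frac{M^2}{\mu\eta_*},\\
\text{(d)}\quad T&\lesssim\frac\alpha\beta\cdot\frac{M^2D^2}{\eta_*^2}.
\end{aligned}$$

In (a), insert the bound on $K$ from (7). In (b), we have $\eta_*\le h_0\le2MD$, so $\eta_*^{-1/2}\le\sqrt{2MD}/\eta_*$. ∎

**Remark 3.** In [10, Theorem 4], the leading terms in cases (a)–(d) have the same powers of $h_0\epsilon$, with factors $\beta^{-3/2}$, $\beta^{-2}$, $\beta^{-2}$, and $\beta^{-3}$ in place of $\beta^{-1}$. In case (a), the counterpart of our term $\beta^{-1}\log(2/\epsilon)$ is

$$\log_{1/q}\frac{\alpha^2}{\beta\epsilon}\ \ge\ \frac\alpha\beta\log\frac{\alpha^2}{\beta\epsilon},$$

with $q$ as in Remark 1. Since $\beta\le1$, Theorem 2 implies all four original bounds.
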